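# The Price of the Range Term in Optimistic Second-Order Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal online learning under generalized smoothness relies on an expert algorithm with regret at most $aS+bB$. Here $S^2$ is the comparator's own cumulative squared prediction error, and $B$ is the largest error of any expert. We determine the optimal trade-off between $a$ and $b$ for $N$ experts and $T\ge N$ rounds, up to constant factors and an additive $O(\ln^2(N\ln 8T))$ in $a$. For $b>1$, the optimal coefficient is $\sqrt{Ne^{-b}}$. For $b\le1$, it is $\sqrt{N+N\ln(1/b)/\ln(N+\ln(1/b))}$ until it saturates at a level that depends on the hints. With arbitrary hints, removing the range term forces the trivial coefficient $\Theta(\sqrt T)$. When the hint is the previous loss, as in gradient-variation learning, the term can be removed at the optimal price $\Theta\big(\sqrt{N\ln T/\ln(N+\ln T)}\big)$. As an application, the meta-algorithm bound of Xie, Zhao and Zhou needs a factor $\ln N$ on its range term, and we attain that factor with the optimal leading constant.

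## 1 Introduction

We study prediction with expert advice when the learner has a forecast of the next loss. In round $t\in[T]$, the learner sees a hint $h_t\in\mathbb R^N$, chooses weights $p_t\in\Delta_N$, and observes a loss vector $\ell_t\in\mathbb R^N$. The instantaneous regret, the optimism and the error of expert $i$ are

$$r_{t,i}=\langle p_t,\ell_t\rangle-\ell_{t,i},\qquad m_{t,i}=\langle p_t,h_t\rangle-h_{t,i},\qquad \delta_{t,i}=r_{t,i}-m_{t,i}.$$

An *optimistic second-order bound* has the form

$$R_{t,i}:=\sum_{s\le t}r_{s,i}\ \le\ a\,S_{t,i}+b\,B_t, \tag{1}$$

where $S_{t,i}=(\sum_{s\le t}\delta_{s,i}^2)^{1/2}$ and $B_t=\max\{B_0,\max_{s\le t}\|\delta_s\|_\infty\}$ for a prior guess $B_0>0$.

Second-order bounds let an ensemble of base-learners adapt to unknown curvature [Zhang et al., 2022]. The first term of (1) concerns only the learner and the comparator, whereas the *range term* $bB_t$ is driven by the worst expert. The difference matters under generalized smoothness, where no Lipschitz bound is available and one base-learner in a steep region can make $B_t$ large.

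For that setting, Xie et al. [2024, Theorem 3] state (1) for the hint $h_t=\ell_{t-1}$, with $a=O(\log N+\log(B_T+\log T))$ and $b=O(1)$. They compare it with Squint+L [Mhammedi et al., 2019], which has roughly $a=\sqrt{\log N}$ and $b=\log N$ without hints. The two statements suggest that one coefficient can be exchanged cheaply for the other. We therefore ask *which pairs $(a,b)$ are attainable, and whether the range term can be removed altogether.*

We show that the exchange is exponentially expensive. For $a$ between a polylogarithm and $\sqrt N$, the least attainable $b$ is $\ln(N/a^2)+O(1)$. In particular, no algorithm has logarithmic $a$ and constant $b$. Once $a$ reaches the order of $\sqrt N$, however, $b$ can be made polynomially small in $N$ at only a constant-factor cost.

The endpoint $b=0$ depends on the hints. With arbitrary hints, nothing improves on following the hint by more than a constant factor. With the hint of Xie et al., a coefficient of order $\sqrt{N\ln T/\ln(N+\ln T)}$ is necessary and sufficient. To our knowledge, neither the trade-off nor this range-free variation bound was known.

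Section 2 states the trade-off and the lower bounds. Section 3 gives matching algorithms, and Section 4 gives applications. Appendix A covers related work, and Appendices B–D contain the proofs.

## 2 The Optimal Trade-off and Lower Bounds

This section defines the achievable pairs, states the main theorem, and describes the adversaries behind it.

### 2.1 Problem Setup: Hints and Achievable Pairs

We distinguish three models: *no hints* ($h_t=0$), *last-loss hints* ($h_t=\ell_{t-1}$ with $\ell_0=0$), and *arbitrary hints*. Throughout, $T\ge N\ge2$, the letters $c,C$ denote positive absolute constants, and

$$\Gamma=\ln N+\ln\ln(8T)>1.$$

**Definition 1** (achievability). A pair $a,b\ge0$ is *achievable* in a hint model if some algorithm, given $N,T,B_0$, satisfies (1) for all $i\in[N]$ and $t\le T$ whenever every $\|\delta_t\|_\infty\le B_0$. It is *adaptively achievable* if this holds without the restriction on $\delta_t$. Let $a_\star(b)$ be the infimum of the $a$ for which $(a,b)$ is achievable.

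Our lower bounds thus apply even when the range is known. The trade-off is described by

$$n(b)=\begin{cases}Ne^{-b}, & b>1,\\[1mm] N\left(1+\dfrac{\ln(1/b)}{\ln(N+\ln(1/b))}\right), & 0<b\le1,\\[2mm] \infty, & b=0.\end{cases}$$

### 2.2 Main Result

**Theorem 1.** *For $b\ge0$, let $\bar n=\min\{n(b),T\}$ with arbitrary hints, and let $\bar n=n(\max\{b,1/T\})$ with last-loss hints. Then*

$$c\sqrt{\bar n}-2\ \le\ a_\star(b)\ \le\ C\big(\sqrt{\bar n}+\Gamma^2\big).$$

*With no hints, the same holds with $\bar n=n(b)$ for every $b\ge1/T$.*

Hence, in all three models, the least achievable $b$ equals $\ln(N/a^2)+O(1)$ whenever $2C\Gamma^2\le a\le\sqrt N$.

### 2.3 Lower Bounds for Large and Small Range Terms

The first adversary eliminates one expert per round. When $k$ experts remain, it gives every survivor an error of exactly $1/k$. The regret is then a harmonic sum, while the squared errors form the tail of a convergent series.

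**Theorem 2.** *In each hint model, every achievable pair satisfies $b\ge\ln\frac{N+1}{a^2+2}-1$.*

For small $b$, each expert can be used repeatedly. An expert at risk of violating (1) must receive some weight. The adversary then gives it a large loss, which hands one unit of regret to a fixed comparator. This multiplies the expert's scale by a polynomial in $aN$, so it can be done about $\ln(1/b)/\ln(aN)$ times per expert. Arbitrary hints put an expert back at risk immediately. In the other two models our adversary does so gradually, which limits the usable scales to a polynomial in $T$.

**Theorem 3.** *Let $(a,b)$ be achievable with $b\le1$. With no hints or last-loss hints, $a\ge c\sqrt{n(\max\{b,1/T\})}-2$. With arbitrary hints, $a\ge c\sqrt{\min\{n(b),T\}}-2$.*

## 3 Algorithms Attaining the Trade-off

### 3.1 Review of Existing Techniques

Prod-type algorithms give each expert a wealth and keep the total wealth bounded [Cesa-Bianchi et al., 2007; Gaillard et al., 2014]. Optimism is added through a fixed-point equation [Wei et al., 2016]. Wealth must stay positive, so learning rates are at most about $1/B_t$. The wealth of an expert can grow by a factor $N$, and this produces the term $B_t\ln N$. Clipping [Cutkosky, 2019] removes the need to know the range, but keeps the restriction on the rates.

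### 3.2 Key Challenges and Main Ideas

A smaller $b$ calls for rates at which a single round could bankrupt an expert. We let an endangered expert *veto* the round, in which case only the optimism is recorded. By Cauchy–Schwarz, $n$ vetoed rounds cost the comparator at most $\sqrt n\,S_{T,i}$. The task is therefore to keep the number of relevant vetoes near $n(b)$.

For small $b$, we allow an expert to veto only when its own scale jumps by a large factor. For large $b$, even one veto per expert is too many. There we use a safe rate until the expert's wealth has grown by about $e^b$, and a high rate beyond that point. A veto forfeits this wealth, so only about $Ne^{-b}$ vetoes can be paid for.

### 3.3 A Meta-Algorithm with Vetoes

For $\beta\ge1$ and $\lambda\ge1$, define the curve

$$\phi(y)=\int_{-\infty}^y\exp\big(u+(\lambda-1)(u-\beta)_+\big)\,du .$$

It equals $e^y$ for $y\le\beta$, and everywhere if $\lambda=1$. An *account* of expert $i$ has a curve $\phi$, a floor $\kappa>0$, nondecreasing scales $\sigma_t>0$, and a position $y\in\mathbb R$. Its *wealth* is $\kappa\phi(y)$, so a positive wealth determines the position. We use two kinds of account.

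- A **plain account** has parameters $\varepsilon\in(0,1]$ and $M>1$. Its curve is $e^y$ and its floor is $1/K$, where $K=2N\log_2(4T/\varepsilon)$. Its scale $\sigma_t$ is the least integer power of two that is at least $2M\max\{S_{t-1,i},\varepsilon B_{t-1}\}$. It vetoes if $|\delta_{t,i}|>\sigma_t/2$.
- A **kinked account** has parameters $\beta$ and $\lambda$. Its floor is $1/(NJ)$, where $J=1$ if the range is known and $J=3\Gamma\ln(8T)$ otherwise. Its scale $\sigma_t$ is the least number $B_0(1+1/\Gamma)^j$, $j\in\mathbb Z$, strictly above $B_{t-1}$. It vetoes if $|\delta_{t,i}|\ge\sigma_t$, which we call an *overflow*, or if its proposed wealth $w^+$ below is nonpositive.

Every expert has a plain account. In the large-$b$ configuration, we set $\varepsilon=1$ and $M=2$ and also give every expert a kinked account.

**Algorithm 1** (Optimistic Prod with vetoes). In round $t$:

1. *Top up* every account whose scale has changed, setting $y\leftarrow\max\{y,0\}$. In round 1, all accounts are topped up from zero wealth to $y=0$. If the total wealth now exceeds 1, divide all wealths by the total.
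2. Play $p_t$ such that $p_{t,i}$ is proportional to the sum of $(\kappa/\sigma_t)\,\phi'(y+m_{t,i}/\sigma_t)$ over the accounts of $i$.
3. Set $y\leftarrow y+m_{t,i}/\sigma_t$. Observe $\delta_t$ and propose $w^+=\kappa\big(\phi(y)+\phi'(y)\delta_{t,i}/\sigma_t\big)$.
4. If nobody vetoes, the round is *accepted* and every account adopts $w^+$. Otherwise the proposals are dropped, and each kinked account with $w^+\le0$ is *reset* by $y\leftarrow\min\{y,0\}$.

Step 2 has a solution by Brouwer's theorem, because $m_t$ is continuous in $p_t$. It reduces to one scalar equation in $\langle p_t,h_t\rangle$, which we assume is solved exactly.

**Theorem 4.** *With arbitrary hints and any $b>0$, Algorithm 1 achieves $(a,b)$ with $a\le C(\sqrt{n(b)}+\Gamma^2)$. If $b\le1$, it does so adaptively. If $b>1$, it adaptively achieves $(a,\,b+O(\ln\ln 8T))$.*

**Remark 1.** The proof uses only the continuity of $m_t$ in $p_t$ and the inequalities $\langle p_t,m_t\rangle\le0$ and $\langle p_t,r_t\rangle\le0$. It therefore covers the heterogeneous inputs used in the ensemble of Xie et al. [2024].

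### 3.4 Removing the Range Term under Last-Loss Hints

With last-loss hints, the cumulative errors $z_{t,i}=\sum_{s\le t}\delta_{s,i}$ equal $-\ell_{t,i}$ up to a shift common to all experts. This gives two ways to handle an expert whose scale is far above the comparator's. If its $z$ is very negative, its own $S$ is so large that it needs no protection. If its $z$ is very positive, following it for one round earns enough negative regret to cancel a polynomially small range term.

To implement this, define

$$Z_{t,i}=\max_{0\le s\le t}|z_{s,i}|,\qquad \rho_t=\max\Big\{\max_{0\le s\le t}\max_j z_{s,j},\ \min_j Z_{t,j}\Big\},\qquad H=48T^2 .$$

Let $\mathcal B$ be an algorithm achieving a pair $(a_0,H^{-3})$ with arbitrary hints.

**Algorithm 2.** Play in epochs. An epoch starting in round $t_0$ has threshold $\theta=H\rho_{t_0-1}$, and ends after the first round $t$ with $\rho_t>\theta$.

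1. In round $t_0$, play an expert with the smallest previous loss. If $\theta=0$, do so throughout the epoch.
2. If $\theta>0$, run a fresh copy of $\mathcal B$ with $B_0=2H\theta$ from round $t_0+1$ onward. Call $j$ *live* in round $t$ if $Z_{t-1,j}\le H\theta$. Each other expert is represented by a live one: $\mathcal B$ sees the representative's hint and loss, and the weight goes to the representative.
3. If a live expert has $Z_{t,j}>H\theta$, tell $\mathcal B$ that the loss of round $t$ equaled its hint.

**Theorem 5.** *With last-loss hints and a suitable $\mathcal B$, Algorithm 2 needs no information about the range and ensures, for all $t\le T$ and $i\in[N]$,*

$$R_{t,i}\le C\sqrt{\frac{N\ln T}{\ln(N+\ln T)}}\;S_{t,i}.$$

## 4 Applications

### 4.1 Meta-Algorithms for Generalized Smoothness

We first fix $a$ at the logarithmic order used by Xie et al. [2024].

**Corollary 1.** *With arbitrary hints, a pair with $a=O(\Gamma)$ and $b=\ln N+O(\ln\ln 8T)$ is adaptively achievable. In every hint model, $a=O(\Gamma)$ forces $b\ge\ln N-2\ln\Gamma-O(1)$.*

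Taking $T=N$ and $B_T=1$ shows that their Theorem 3, as printed, cannot hold uniformly in $N$ for any algorithm. The factor is lost where their proof bounds $1/\eta_{T+1,i}$ by $O(S_{T,i})$, although this quantity is at least $2B_T$. Restoring it multiplies $B_T$ by the same logarithmic factor as $S_{T,i}$. This is a mild change for their universal algorithm, which has $N=O(\log T)$.

### 4.2 Bounds in the Comparator's Own Range

One might hope to replace $B_t$ by $\max_{s\le t}|\delta_{s,i}|$. That quantity is at most $S_{t,i}$, so such a bound is an instance of (1) with $b=0$.

**Corollary 2.** *With last-loss hints, $a_\star(0)=\Theta\big(\sqrt{N\ln T/\ln(N+\ln T)}\big)$. With arbitrary hints, $a_\star(0)=\Theta(\sqrt T)$.*

## 5 Conclusion

We have determined how the two coefficients of an optimistic second-order bound trade against each other, and the price of a variation bound with no range term. Two gaps remain. Theorem 1 does not determine $a_\star(b)$ once it falls below $\Gamma^2$. Also, for $b>1$, we do not know whether an unknown range must cost the additional $O(\ln\ln T)$ in $b$.

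## References

- A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *JACM*, 1992.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
- A. Cutkosky, K. Boahen. Online learning without prior information. *COLT*, 2017.
- Y. Freund, N. Harvey, V. Portella, Y. Qi, Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- H. Luo. A short note on a variant of the Squint algorithm. arXiv:2603.03409, 2026.
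- Z. Mhammedi, W. Koolen, T. van Erven. Lipschitz adaptivity with multiple learning rates in online learning. *COLT*, 2019.
- A. Moulin, E. Esposito, D. van der Hoeven. When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses. *NeurIPS*, 2025.
- L. Orseau, M. Hutter. Isotuning with applications to scale-free online learning. Preprint, 2021.
- Y. Shibukawa, S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.
- C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. *NIPS*, 2016.
- O. Wintenberger. Stochastic online convex optimization. Application to probabilistic time series forecasting. *Electronic Journal of Statistics*, 2024.
- Y.-F. Xie, P. Zhao, Z.-H. Zhou. Gradient-variation online learning under generalized smoothness. *NeurIPS*, 2024.
- Y.-F. Xie, S. Wang, P. Zhao, Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
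- L. Zhang, G. Wang, J. Yi, T. Yang. A simple yet universal strategy for online convex optimization. *ICML*, 2022.

## A Related Work

### A.1 Second-Order and Lipschitz-Adaptive Bounds

Gaillard et al. [2014] prove bounds of the form (1) without hints. Their ML-Poly has $a$ of order $\sqrt{N\ln T}$, but its $b$ is of the same order. Mhammedi et al. [2019] and Chen et al. [2021] adapt to an unknown range, with $b$ at least logarithmic in $N$. Xie et al. [2026] develop a Lipschitz-adaptive meta-algorithm for interval regret. Freund et al. [2026] and Luo [2026] obtain bounds in a variance shared by all comparators.

### A.2 Avoiding the Range Term

Moulin et al. [2025] show that the range term can dominate under heavy tails, a setting studied further by Shibukawa and Ito [2026]. Moulin et al. remove the term by adding the learner's variance $\sum_t\sum_jp_{t,j}r_{t,j}^2$ to $S_{T,i}^2$, so their bound still involves the other experts. The closest precursor of our small-$b$ bound is Wintenberger [2024]. His overhead sums, over the experts, the logarithm of the ratio between the largest and the first nonzero instantaneous regret. An adversary can make that ratio arbitrarily large.

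### A.3 Borrowed Techniques

Ignoring an extreme round is the null update of Orseau and Hutter [2021]. Falling back on the optimism follows Chen et al. [2021] and Xie et al. [2024]. Top-ups are a form of fixed share [Herbster and Warmuth, 1998]. Restarting so that only two epochs matter is due to Mhammedi et al. [2019]. Harmonic elimination is a classical adversary in competitive analysis [Borodin et al., 1992], and lower bounds through growing scales appear in Cutkosky and Boahen [2017].

## B Omitted Details for Section 2

The learner's weights are determined by the past and the current hint. The adversary may therefore choose $\ell_t$ after seeing $p_t$.

### B.1 Proof of Theorem 2

It suffices to treat no hints and last-loss hints. Let $B_0=1$ and $k_0=\max\{1,\lceil a^2\rceil\}\le a^2+1$. If $k_0\ge N$, the claim is trivial.

Otherwise, play one round for each $k=N,\dots,k_0+1$. Among the $k$ surviving experts, eliminate one of largest weight. Let $E$ be the set of all experts eliminated so far. Its weight $P$ is at least $1/k$. Set

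$$\ell_t=h_t+\frac{1}{kP}\mathbf 1_E .$$

Then $\|\delta_t\|_\infty\le1$, and $\delta_{t,i}=1/k$ for every survivor. The hint is nonnegative and vanishes on survivors, so they have $m_{t,i}\ge0$. A final survivor therefore satisfies

$$R_{t,i}\ge\sum_{k=k_0+1}^N\frac1k\ge\ln\frac{N+1}{k_0+1},\qquad S_{t,i}^2\le\frac1{k_0}.$$

Since $aS_{t,i}\le1$, the claim follows from (1). ∎

### B.2 An Adversary for No Hints and Last-Loss Hints

**Lemma 1.** *Let $G\ge3$ be an integer, $k=G(N-1)$ and $D=31k^2N$. Suppose $3D^G\le\min\{T,1/b\}$. If $(a,b)$ is achievable with no hints or with last-loss hints, then $a\ge\sqrt k/12$.*

*Proof.* We may assume $a\le\sqrt k$. Put $W_g=D^g$ and $B_0=3W_G$, so that $bB_0\le1$.

Expert $N$ always has loss 0. All other experts have loss $-1$, except for at most one *payer* per round. There are $G$ phases, and each ends after $N-1$ rounds with a payer. In phase $g$, the adversary applies the first applicable rule.

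1. If $\langle p_t,h_t\rangle>1$, set $\ell_t=h_t$. This repeats the previous loss vector and its payer.
2. If some $j<N$ has $p_{t,j}\ge1/W_g$, make $j$ the payer, with the loss $\ell_{t,j}\in(0,2W_g]$ for which $\langle p_t,\ell_t\rangle=1$.
3. Otherwise there is no payer, and we call the round a *waiting round*.

Thus $r_{t,N}\ge1$ in a round with a payer, and $-N/W_g\le r_{t,N}\le0$ in a waiting round. Under rule 1, $\delta_t=0$. Under rules 2 and 3, both $\langle p_t,\ell_t\rangle$ and $\langle p_t,h_t\rangle$ lie in $[-1,1]$, so $|\delta_{t,N}|\le2$. The identity

$$\delta_{t,i}=\delta_{t,N}-(\ell_{t,i}-h_{t,i}) \tag{2}$$

then gives $\|\delta_t\|_\infty\le2W_G+3\le B_0$.

We claim that every waiting round $t$ of phase $g$ satisfies $t\le30kW_{g-1}$. Assume this for all earlier waiting rounds. Then $t\le30kW_{G-1}+k+1\le T$, so (1) applies at time $t$.

Up to and including round $t$, each phase $g'$ has at most $31kW_{g'-1}$ waiting rounds. The sum of $|r_{s,N}|$ over these rounds and all phases is at most $G\cdot31kN/D\le1$. Hence

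$$R_{t,N}\ge(\text{number of rounds with a payer})-1,\qquad S_{t,N}\le4\sqrt k. \tag{3}$$

To see the second inequality, note that without hints $S_{t,N}^2\le k+1$. With last-loss hints, $\delta_s=0$ whenever $s-1$ and $s$ are both waiting rounds, so $S_{t,N}^2\le4(2k+1)$.

Some $i<N$ has not yet paid in phase $g$. Its losses equal $-1$, except in at most $k$ rounds where they lie in $(0,2W_{g-1}]$. By (2), (3) and the triangle inequality,

$$R_{t,i}=R_{t,N}-\sum_{s\le t}\ell_{s,i}\ge t-1-3kW_{g-1},$$

$$S_{t,i}\le S_{t,N}+2\Big(\sum_{s\le t}\ell_{s,i}^2\Big)^{1/2}\le2\sqrt t+8\sqrt k\,W_{g-1}.$$

Insert these in (1) and use $2\sqrt{kt}\le t/2+2k$. This gives $t/2\le11kW_{g-1}+2k+2\le15kW_{g-1}$, which proves the claim.

The game therefore ends within $T$ rounds, and (3) holds at its end. Applying (1) to expert $N$ gives $k-1\le4a\sqrt k+1$. As $k\ge3$, we obtain $a\ge\sqrt k/12$. ∎

### B.3 An Adversary for Arbitrary Hints

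**Lemma 2.** *Let $G\ge3$ be an integer, $k=G(N-1)\le T$ and $A=2N(\sqrt k+1)$. Suppose $2bA^G\le1$. If $(a,b)$ is achievable with arbitrary hints, then $a\ge\sqrt k/3$.*

*Proof.* Assume $a\le\sqrt k$ and take $B_0=1$. The hint is always $1/2$ on expert $N$ and 0 elsewhere. Write $\pi_t=p_{t,N}$ and $\Pi_t=\sum_{s\le t}\pi_s$, with $\Pi_t=0$ for $t\le0$. Then $m_{t,i}=\pi_t/2$ for $i<N$, and $m_{t,N}\ge-1/2$. Any $\delta_t$ with $\langle p_t,\delta_t\rangle=0$ is realized by $\ell_t=h_t-\delta_t$.

As long as $\pi_t\le1/N$, choose a payer $j<N$ with $p_{t,j}\ge1/N$. Set $\delta_{t,N}=1$ and $\delta_{t,j}=-\pi_t/p_{t,j}\in[-N\pi_t,0]$, and set all other errors to zero.

We show by induction that $\pi_t\le1/N$ for all $t\le k$. In round $t$, some $i<N$ has not paid in the previous $N-2$ rounds, so $\sum_{s<t}|\delta_{s,i}|\le N\Pi_{t-N+1}$. The adversary could answer $p_t$ with $\delta_t=0$. Therefore (1) requires

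$$\Pi_t/2-N\Pi_{t-N+1}\le aN\Pi_{t-N+1}+b,$$

which gives $\Pi_t\le A\,\Pi_{t-N+1}+2b$. Unrolling at most $G$ times yields $\Pi_t\le4bA^{G-1}\le2/A\le1/N$.

After $k$ rounds, $R_{k,N}\ge k/2$ and $S_{k,N}=\sqrt k$. Since $b\le1/2$ and $k\ge3$, (1) gives $a\ge\sqrt k/3$. ∎

### B.4 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* For no hints or last-loss hints, let

$$\Lambda=\ln\min\{T,1/b\},\qquad Q=N+\Lambda,\qquad G=\lfloor\Lambda/(11\ln Q)\rfloor .$$

If $G<3$, then $n(\max\{b,1/T\})\le34N$, and the bound $a^2\ge e^{-2}N-2$ from Theorem 2 suffices. Otherwise $k\le Q^2$, so $D\le31Q^5\le Q^{10}$ and $3D^G\le Q^{11G}\le e^\Lambda$. Lemma 1 applies, and $k\ge c\,n(\max\{b,1/T\})$.

For arbitrary hints, let $\Lambda=\ln(1/b)$, $Q=N+\Lambda$ and $G=\lfloor\min\{T/N,\Lambda/(11\ln Q)\}\rfloor$. When $b=0$, take $G=\lfloor T/N\rfloor$. If $G<3$, Theorem 2 again suffices. Otherwise, for $b>0$, we have $A\le2Q(Q+1)\le Q^4$ and $2A^G\le Q^{5G}\le1/b$. Lemma 2 applies, including when $b=0$, and $k\ge c\min\{n(b),T\}$. ∎

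*Proof of Theorem 1.* The lower bounds are Theorem 2 for $b>1$ and Theorem 3 for $b\le1$.

Theorem 4 gives the upper bound $C(\sqrt{n(b)}+\Gamma^2)$ in every model. Playing an expert with the smallest hint makes every $m_{t,i}\le0$, and so achieves $(\sqrt T,0)$. For last-loss hints and $b<1/T$, use Theorem 5 together with

$$n(1/T)=\Theta\big(N\ln T/\ln(N+\ln T)\big), \tag{4}$$

which holds because $\ln(N+\ln T)\le2\ln T$. ∎

## C Omitted Details for Section 3

We bound the regret at the final round and abbreviate $S=S_{T,i}$. The proofs use $T$ only as an upper bound on the number of rounds, so they apply to every prefix.

### C.1 Lemmas for Accounts

**Lemma 3.** *The curve $\phi$ is convex, and $\phi\le\phi'\le\lambda\phi$. If $\lambda|v|\le1/2$, then $\phi(y)+\phi'(y)v\ge\phi(y+v-\lambda v^2)$.*

*Proof.* The slope of $\ln\phi'$ lies in $[1,\lambda]$. This gives convexity, and also $\phi'(y)e^{-\lambda u}\le\phi'(y-u)\le\phi'(y)e^{-u}$ for $u\ge0$. Integrating over $u$ yields $\phi\le\phi'\le\lambda\phi$.

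The same slope bound gives $\phi(y+z)\le\phi(y)+\phi'(y)(e^{\lambda z}-1)/\lambda$ for every real $z$. Take $z=\lambda^{-1}\ln(1+\lambda v)\ge v-\lambda v^2$. ∎

Let $\omega=\varepsilon/(4T)$. A *window* is a set of rounds $\{t:\omega x<B_{t-1}\le x\}$ for some $x>0$.

**Lemma 4.** *Only top-ups increase the total wealth from one round to the next, and they add at most 2 in any window. The total wealth is at most 1 at the end of every round.*

*Proof.* Let $W\le1$ be the total after Step 1. Write $\tilde y=y+m_{t,i}/\sigma_t$, and let $U>0$ be the normalizing constant in Step 2. Convexity gives $\phi(\tilde y)\le\phi(y)+\phi'(\tilde y)m_{t,i}/\sigma_t$. Summing over accounts,

$$\sum\kappa\phi(\tilde y)\le W+U\langle p_t,m_t\rangle\le W,\qquad \sum w^+\le W+U\langle p_t,r_t\rangle\le W .$$

These inequalities cover vetoed and accepted rounds, and resets only remove wealth.

A top-up adds at most $\kappa$ and occurs once per value of the scale. In a window, a plain scale lies between $2M\varepsilon\omega x$ and $4M\sqrt T x$, so it takes at most $2\log_2(4T/\varepsilon)=K/N$ values. A kinked scale is constant if the range is known. Otherwise it lies between $x/(4T)$ and $2x$, and takes at most $1+2\Gamma\ln(8T)\le J$ values. Each kind of account thus receives at most 1 in total. ∎

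Set $\bar r_{t,i}=r_{t,i}$ in accepted rounds and $\bar r_{t,i}=m_{t,i}$ in vetoed rounds. Then

$$R_{T,i}=\sum_t\bar r_{t,i}+\sum_{t\text{ vetoed}}\delta_{t,i}. \tag{5}$$

**Lemma 5.** *Suppose an account of expert $i$ is topped up in round $t_0$ and is not reset during $[t_0,t_1]$. Suppose also that $\lambda|\delta_{t,i}|\le\sigma_t/2$ in the accepted rounds of this interval. Then*

$$\sum_{t=t_0}^{t_1}\bar r_{t,i}\le\sigma_{t_1}\big(\phi^{-1}(1/\kappa)+4\big)+\lambda\sum_{\substack{t\in[t_0,t_1]\\ t\text{ accepted}}}\frac{\delta_{t,i}^2}{\sigma_t}.$$

*Proof.* Track $X=\sigma y$. It is nonnegative after the top-up in round $t_0$. Later changes of scale do not decrease it, since $\sigma_t\max\{y,0\}\ge\sigma_{t-1}y$.

Let $\nu_t$ be the wealth added by all top-ups in round $t$. Normalization lowers $\ln\phi(y)$ by at most $\nu_t$. Since $\phi'\ge\phi$, it lowers $X$ by at most $\sigma_t\nu_t$. Steps 3 and 4 add $m_{t,i}$ to $X$ in a vetoed round. By Lemma 3, they add at least $r_{t,i}-\lambda\delta_{t,i}^2/\sigma_t$ in an accepted round. At the end, Lemma 4 gives $X\le\sigma_{t_1}\phi^{-1}(1/\kappa)$.

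It remains to show that $\sum_{t\le t_1}\sigma_t\nu_t\le4\sigma_{t_1}$. Partition these rounds into the windows with $x=\omega^jB_{t_1-1}$, $j\ge0$. In window $j\ge1$, either kind of account has $\sigma_t/\sigma_{t_1}\le2\sqrt T\omega^j/\varepsilon\le2^{-j}$. In window 0 the ratio is at most 1. By Lemma 4, the sum is at most $2\sigma_{t_1}\sum_{j\ge0}2^{-j}$. ∎

A plain account has $\sigma_t\ge S_{t,i}$ in accepted rounds. Moreover $\delta_{t,i}^2\le2S_{t,i}(S_{t,i}-S_{t-1,i})$, so the last sum in Lemma 5 is at most $2S$. Taking $t_0=1$ gives, for every $\tau\ge1$,

$$\sum_{t\le\tau}\bar r_{t,i}\le4M(\ln K+5)\,(S+\varepsilon B_{\tau-1}). \tag{6}$$

### C.2 Proof of Theorem 4 for $b\le1$

Use plain accounts only, with

$$\Lambda=\ln(1/b),\qquad Q=N+\Lambda+\Gamma,\qquad M=Q^{1/5},\qquad \varepsilon=bQ^{-d},$$

where $d\ge3$ is an absolute constant chosen below.

Fix $x>0$, and suppose expert $j$ vetoes in rounds $t_1<\dots<t_q$, all with $B_t\in(\varepsilon x,x]$. If $q\ge2$, then $|\delta_{t_2,j}|>M\varepsilon B_{t_1}>M\varepsilon^2x$. Also $|\delta_{t_{l+1},j}|>M|\delta_{t_l,j}|$ for each $l$, and $|\delta_{t_q,j}|\le x$. Hence $M^{q-1}\varepsilon^2<1$. The number of vetoed rounds with $B_t\in(\varepsilon x,x]$ is therefore at most

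$$n_0=N\Big(1+\frac{2\ln(1/\varepsilon)}{\ln M}\Big)=N\Big(1+10d+\frac{10\Lambda}{\ln Q}\Big).$$

Apply this with $x=\varepsilon^lB_T$. Use Cauchy–Schwarz for $l=0$, and $|\delta_{t,i}|\le x$ for $l\ge1$. Since $\varepsilon\le1/2$,

$$\sum_{t\text{ vetoed}}\delta_{t,i}\le\sqrt{n_0}\,S+2n_0\varepsilon B_T .$$

Combining with (5) and (6),

$$R_{T,i}\le\big(\sqrt{n_0}+4M(\ln K+5)\big)S+\varepsilon\big(2n_0+4M(\ln K+5)\big)B_T .$$

We have $\ln K\le\Gamma+\ln Q+O(\ln d)$. The coefficient of $B_T$ is thus $O(dQ^{2-d})\,b$. As $Q\ge2$, it is at most $b$ for a large enough absolute $d$.

For the coefficient of $S$, note that $n_0=O(n(b))$ and

$$M(\ln K+5)=O\big(Q^{1/5}(\Gamma+\ln Q)\big)=O\big(Q^{2/5}+\Gamma^2\big).$$

Finally, $Q^{2/5}\le(N+\Lambda)^{2/5}+\Gamma=O(\sqrt{n(b)}+\Gamma)$, because

$$n(b)\ge\frac{N+\Lambda}{2\ln(N+\Lambda)}. \tag{7}$$

No bound on the errors was used, so the guarantee is adaptive. ∎

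### C.3 Proof of Theorem 4 for $b>1$

**Lemma 6.** *In the large-$b$ configuration, for any $\beta,\lambda\ge1$,*

$$R_{T,i}\le C\big(\sqrt{NJe^{-\beta}}+\lambda\Gamma\big)S+\big(\phi^{-1}(NJ)+C\big)B_T .$$

*Proof.* Let $\sigma_t$ be the common kinked scale, so that $B_{t-1}<\sigma_t\le(1+1/\Gamma)B_{t-1}$. A plain veto requires an error above $2B_{t-1}$, so it occurs only in overflow rounds. We bound the parts of (5) in turn.

*Overflow rounds.* Each overflow multiplies $\sigma$ by at least $1+1/\Gamma$. An overflow round followed by $l$ others thus has $|\delta_{t,i}|<\sigma_{t+1}\le2(1+1/\Gamma)^{-l}B_T$. The last $\lceil2\Gamma^2\rceil$ overflow rounds contribute $O(\Gamma S)$ by Cauchy–Schwarz. The others contribute at most $2(1+\Gamma)e^{-\Gamma}B_T\le2B_T$.

*Other vetoed rounds.* Here some kinked account has $w^+\le0$, although its error is smaller than $\sigma_t$ in absolute value. This forces $\phi'(y)>\phi(y)$, and hence $y>\beta$. Its reset removes wealth at least $(e^\beta-1)/(NJ)\ge e^\beta/(2NJ)$.

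By Lemma 4, at most 3 units of wealth can be removed during the window with $x=B_T$. That window therefore contains at most $6NJe^{-\beta}$ such rounds, and they contribute at most $\sqrt{6NJe^{-\beta}}\,S$. Each earlier one has $|\delta_{t,i}|<\sigma_t\le B_T/(2T)$, so together they contribute at most $B_T/2$.

*The sum of $\bar r_{t,i}$.* Let $\tau$ be the last round with $\sigma_\tau\le2\lambda S+B_T/\Gamma$, or 0 if there is none. Since $\ln K=O(\Gamma)$, (6) bounds the sum up to $\tau$ by $O(\lambda\Gamma S+B_T)$.

If $\tau<T$, the kinked account of $i$ is topped up in round $\tau+1$. From then on $\lambda|\delta_{t,i}|\le\lambda S<\sigma_t/2$. Because $\phi'\le\lambda\phi$, its proposed wealth stays positive, so it is never reset. Lemma 5 gives

$$\sum_{t>\tau}\bar r_{t,i}\le(1+1/\Gamma)\big(\phi^{-1}(NJ)+4\big)B_T+S/2 .$$

As $\phi^{-1}(NJ)\le\ln(NJ)\le3\Gamma$, the first term is at most $(\phi^{-1}(NJ)+11)B_T$. ∎

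To finish the proof of Theorem 4, take $\lambda=\Gamma$. Then $\phi(\beta+4)\ge\phi'(\beta+4)/\Gamma\ge e^{4\Gamma}/\Gamma\ge NJ$. The coefficient of $B_T$ in Lemma 6 is therefore at most $\beta+C_0$ for an absolute constant $C_0$.

If $b\ge C_0+1$, choose $\beta=b-C_0+\ln J$. The two coefficients become $O(\sqrt{Ne^{-b}}+\Gamma^2)$ and $b+\ln J$. Here $\ln J=0$ for a known range, and $\ln J=O(\ln\ln 8T)$ otherwise, since $N\le T$.

If $1<b<C_0+1$, use the algorithm for $b=1$, as $n(1)=O(n(b))$. ∎

### C.4 Proof of Theorem 5

Choose $\mathcal B$ from Theorem 4, or let it follow the hint if that gives a smaller coefficient. Then $a_0\le\sqrt T$. Also $a_0=O(\sqrt{n(1/T)})$, because $\ln H=O(\ln T)$ and because (7) gives $\Gamma^2=O(\sqrt{n(1/T)})$. Put $a_1=a_0+\sqrt{N+1}\le3\sqrt T$.

Since $z_{t,i}+\ell_{t,i}$ does not depend on $i$,

$$m_{t,i}=z_{t-1,i}-\langle p_t,z_{t-1}\rangle,\qquad r_{t,i}=z_{t,i}-\langle p_t,z_{t-1}\rangle. \tag{8}$$

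By Cauchy–Schwarz, $Z_{T,i}\le\sqrt T\,S$. Every round $t$ of an epoch has $\rho_{t-1}\le\theta$, so a live expert always exists.

**Regret against a live expert.** Let $[t_0,t_1]$ be an initial segment of an epoch with $\theta>0$. The errors shown to $\mathcal B$ are at most $2H\theta$ in absolute value. For live experts, the optimism seen by $\mathcal B$ is the true one. So is the error, except in round $t_0$ and in at most $N$ rounds where Step 3 applies. Hence, if $i$ is live in round $t_1$,

$$\sum_{t=t_0}^{t_1}r_{t,i}\le m_{t_0,i}+a_1S_{t_1,i}+2\theta/H^2,\qquad\text{and}\qquad m_{t_0,i}\le0. \tag{9}$$

**Regret against any expert.** Let $[t_0,t_1]$ be an epoch. We claim that

$$-\sum_{t=t_0}^{t_1}\langle p_t,z_{t-1}\rangle\le8T\theta .$$

If $\theta=0$, each inner product equals $\max_jz_{t-1,j}=0$. Otherwise choose $j$ with $Z_{t_1-1,j}\le\theta$. Replace $\ell_{t_1}$ by $\ell_{t_1-1}$, which leaves the plays up to round $t_1$ unchanged. In the modified sequence $S_{t_1,j}\le2\sqrt T\theta$, so (9) bounds the epoch's regret against $j$ by $7T\theta$. The claim follows from (8) and $z_{t,j}\ge-\theta$.

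In the true sequence, every $i$ has $z_{t,i}\le\theta$ for $t<t_1$, and $z_{t_1,i}\le\min\{\theta+S,\rho_{t_1}\}$. Therefore

$$\sum_{t=t_0}^{t_1}r_{t,i}\le9T\theta+\min\{S,\rho_{t_1}\}. \tag{10}$$

If $i$ is not live in round $t_1$, then $\sqrt T S>H\theta$, so (10) is at most $2S$. Together with (9), this shows that every epoch contributes at most $(a_1+2)S+2\theta/H^2$. When $\theta>0$ and $i$ is live, we may add $m_{t_0,i}$ to this bound.

**Summing over epochs.** The first epoch has $\theta=0$. If it is the only one, (10) gives $R_{T,i}\le S$. Otherwise let $t_0$ start the last epoch, and put $\rho^*=\rho_{t_0-1}>0$.

The last two epochs have $\theta\le H\rho^*$. The $l$-th epoch before these two has $\theta<\rho_{t_1}\le H^{-l}\rho^*$, so by (10) it contributes at most $10TH^{-l}\rho^*$. Thus

$$R_{T,i}\le2(a_1+2)S+\frac{24T}{H}\rho^*=2(a_1+2)S+\frac{\rho^*}{2T}, \tag{11}$$

and $m_{t_0,i}$ may be added to the right-hand side if $i$ is live throughout the last epoch.

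If $Z_{T,i}\ge\rho^*/2$, the last term of (11) is at most $S$.

If $Z_{T,i}<\rho^*/2$, then $i$ is live throughout the last epoch, and $\min_jZ_{t_0-1,j}<\rho^*$. Since $\rho$ strictly increased in round $t_0-1$, we must have $\rho^*=\max_jz_{t_0-1,j}$. Round $t_0$ plays an expert attaining this maximum, so $m_{t_0,i}=z_{t_0-1,i}-\rho^*\le-\rho^*/2$. This cancels the last term of (11).

In both cases $R_{T,i}\le(2a_1+5)S$, and (4) completes the proof. ∎

## D Omitted Details for Section 4

*Proof of Corollary 1.* Apply Lemma 6 with $\lambda=1$ and $\beta=3\Gamma$. Then $NJe^{-\beta}\le1$ and $\phi^{-1}(NJ)=\ln N+\ln J$, which gives the upper bound. The lower bound is Theorem 2. ∎

*Proof of Corollary 2.* The upper bounds come from Theorem 5 and from following the hint. Theorem 3 and (4) give the lower bounds up to an additive 2. This term can be absorbed into the constant because $a_\star(0)\ge1$: one elimination round as in Appendix B.1 gives a survivor $R_{1,i}=S_{1,i}=1/N$. ∎
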